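# Optimal Multivariate Online Linear Regression on Stochastic Data, with an Application to Changing Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

With scalar responses, the Vovk–Azoury–Warmuth algorithm has the optimal leading regret term on both adversarial and i.i.d. data. We show that its multivariate extension, MultiVAW, loses this property. For every bounded feature distribution, we determine the exact coefficient of $\log T$ in the minimax regret on i.i.d. data. It is a ratio of nuclear norms, and MultiVAW can exceed it by a factor proportional to the dimension, whatever its regularizers. We then consider hierarchical forecasting with $m$ features and $d$ products whose categories change over time. Under a linear model with martingale noise, the optimal coefficient is asymptotic to $m\sqrt{d/32}$, while that of MultiVAW is of order $dm$. A simple extension of MetaVAW attains the optimum.

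## 1 Introduction

In online linear regression with bounded scalar responses, independent data are as hard as adversarial data. The Vovk–Azoury–Warmuth (VAW) algorithm has regret about $d\log T$ on every sequence, and the matching lower bound uses i.i.d. observations from a linear model.

Hihat, Garrigos, Fermanian and Bussy (2024) study vector responses, with hierarchical forecasting in view. A retailer, for example, forecasts the demand for $d$ products, for their categories and for their total, using $m$ features. Their algorithm MultiVAW allows the hierarchy to change over time and has regret $O(dm\log T)$. They ask how the structure of the hierarchy affects this rate.

We show that, for vector responses, stochastic data can be much easier than adversarial data, and that MultiVAW cannot exploit the difference. Section 3 gives the exact optimal coefficient of $\log T$ on i.i.d. data, without assuming that the linear model is correct. Section 4 treats changing hierarchies. For trees made of a root, categories and products, the worst-case coefficients are as follows ($d$ even).

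| Responses | Forecaster | Coefficient of $\log T$ |
|---|---|---|
| Adversarial | Optimal | Between $dm/3$ and $dm$ |
| Linear mean plus noise | MultiVAW, best regularizers | Between $dm/3$ and $dm$ |
| Linear mean plus noise | Optimal | $\sim m\sqrt{d/32}$ as $d\to\infty$ |

The proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The last is the sum of the singular values. The pseudo-inverse of $S$ is $S^\dagger$, and $\mathbf 1$ is the all-ones vector. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the feature distribution fixed.

## 2 Problem Statement

### 2.1 Multivariate Online Linear Regression on Stochastic Data

In each round $t=1,\dots,T$:

1. The forecaster observes $X_t\in\mathbb R^{n\times d}$.
2. It predicts $\hat y_t=X_t\theta_t$, for a vector $\theta_t$ of its choice.
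3. It observes $y_t\in\mathbb R^n$.

The regret against $\theta\in\mathbb R^d$ is
$$R_T(\theta)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\sum_{t=1}^T\|X_t\theta-y_t\|^2 .$$
As in Hihat et al., the responses are bounded in Euclidean norm. We normalize to $\|y_t\|\le1$. Varying response dimensions are handled by padding with zeros. Since the loss is convex, it suffices to consider deterministic forecasters.

Let $\mu$ be a law on $\mathbb R^{n\times d}$ with bounded support and $M=\mathbb E[X^\top X]\succ0$. We consider two classes of laws for $(X,y)$:

- $\mathcal P(\mu)$ contains all laws with $X\sim\mu$ and $\|y\|\le1$.
- $\mathcal P_0(\mu)$ contains those that are also *well specified* ($\mathbb E[y\mid X]=X\theta$ for some $\theta$) and *coherent* ($y\in\operatorname{Im}X$).

On random data, we write $\bar R_T=\sup_\theta\mathbb E R_T(\theta)$.

**Remark 2.1 (Regret in hindsight).** On i.i.d. data from $\mathcal P(\mu)$, every forecaster satisfies $\bar R_T\le\mathbb E\sup_\theta R_T(\theta)\le\bar R_T+O(1)$; see Appendix A.1. Our leading terms on i.i.d. data therefore hold for both notions of regret.

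### 2.2 Existing Algorithms and Results

Given regularization matrices $\Lambda_t\succ0$, MultiVAW uses
$$\theta_t=A_t^{-1}\sum_{s<t}X_s^\top y_s,\qquad A_t=\Lambda_t+\sum_{s\le t}X_s^\top X_s .$$
For $n=1$, this is the algorithm of Vovk (2001) and Azoury and Warmuth (2001). A vector version also appears in Foster and Simchowitz (2020). For nondecreasing regularizers, Hihat et al. bound the regret by $\theta^\top\Lambda_T\theta+\sum_t\|X_tA_t^{-1}X_t^\top\|_{\rm op}$, and then bound the sum by $d\log T+O(1)$.

For scalar responses, the coefficient $d$ is optimal on stochastic data (Vovk, 2001; Gaillard et al., 2019). We borrow from Gaillard et al. the use of the van Trees inequality (Gill and Levit, 1995) to bound regret from below. Ouhamma et al. (2021) advocate VAW under stochastic noise.

In batch regression, least squares is minimax for well-specified scalar responses (Mourtada, 2022). It is also minimax among generalized least squares estimators over certain classes of correlated errors (Wiens, 2024). Vaškevičius and Zhivotovskiy (2023) show that constrained least squares can be suboptimal without a model assumption. There, VAW-type predictors are the remedy.

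When all outputs share one feature vector and have unrelated parameters, the output dimension is known not to enter the regret. See Takimoto and Warmuth (2000) for a constant feature, and Pai and Zheng (2026). This covers a fixed hierarchy. Yang et al. (2026) give i.i.d. risk bounds, also for a fixed hierarchy. We know of no earlier determination of the stochastic minimax coefficient for general matrix features.

## 3 The Optimal Regret on I.I.D. Data

### 3.1 Definition of the Two Coefficients

Define
$$\kappa(\mu)=\max_{Q\in\mathbb R^{d\times d}\setminus\{0\}}\frac{\|M^{1/2}Q\|_*^2}{\mathbb E\|XQ\|_*^2},\qquad \ell(\mu)=\mathbb E\|XM^{-1/2}\|_{\rm op}^2 .$$
The coefficient $\ell$ is the population counterpart of the operator norms in the analysis of Hihat et al. The coefficient $\kappa$ has a dual description in terms of unbiased linear estimators.

**Proposition 3.1.** *We have*
$$\kappa(\mu)=\min\Big\{\mathbb E\|M^{1/2}L(X)\|_{\rm op}^2\ :\ \mathbb E[L(X)X]=I_d\Big\},\tag{1}$$
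*where $L$ ranges over square-integrable maps into $\mathbb R^{d\times n}$. Some minimizer satisfies $\operatorname{Im}L(X)^\top\subset\operatorname{Im}X$. Moreover $1\le\kappa\le\ell\le d$, and $\kappa=\ell=d$ if $n=1$.*

Least squares corresponds to $L(X)=M^{-1}X^\top$, which has value $\ell$ in (1).

### 3.2 Matching Regret Bounds

Change coordinates so that $M=I_d$, and take the minimizer $L$ of Proposition 3.1. Set $D(X)=L(X)-X^\top$ and $\tau=(T-1)/(\kappa+1)$. Our forecaster predicts $\hat y_1=0$ and then
$$\hat y_{s+1}=X_{s+1}a_s+\kappa^{-1}D(X_{s+1})^\top b_s,\tag{2}$$
where
$$b_s=\frac1{s+\tau}\sum_{i\le s}D(X_i)y_i,\qquad a_s=\frac1s\sum_{i\le s}L(X_i)y_i-b_s .$$
This forecast lies in $\operatorname{Im}X_{s+1}$, as required. The weights $L$ reduce the variance, but they create a bias when the linear model is wrong. The second term of (2) predicts part of the model error, and the resulting gain over the competitor pays for the bias.

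**Theorem 3.2.** *Let the data be i.i.d.*

1. *For every law in $\mathcal P(\mu)$ and every $T\ge2$, the forecaster (2) satisfies*
$$\bar R_T\le\kappa\log T+7\ell\log(\kappa+2).$$
2. *Every forecaster, even one that knows $\mu$ and $T$, satisfies*
$$\sup_{\mathcal P_0(\mu)}\bar R_T\ge\kappa(\log T-\log\log T)-O(1).$$

The minimax regret is thus $(\kappa+o(1))\log T$, with or without a correct model.

The nuclear norm appears because all directions of the noise share the budget $\|y\|\le1$. Least squares suffers most when the whole budget goes to the direction of largest leverage. The other directions are then noiseless, and another forecaster can learn from them. The least favourable noise instead distributes its variance in proportion to the singular values of $XQ$.

### 3.3 Lower Bounds for MultiVAW

The larger coefficient $\ell$ is unavoidable in three situations.

**Theorem 3.3.** *The following bounds hold even if the forecaster knows $\mu$ and $T$.*

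1. *Suppose $\hat y_t=W_t\sum_{s<t}X_s^\top y_s$, where the matrix $W_t$ is any function of $X_1,\dots,X_T$. Then $\sup_{\mathcal P_0(\mu)}\bar R_T\ge(\ell-o(1))\log T$.*
2. *Suppose $\theta_t$ is chosen before $X_t$ is seen. Then $\sup_{\mathcal P(\mu)}\bar R_T\ge(\ell-o(1))\log T$.*
3. *For each $T$ there is a data process, with i.i.d. features of law $\mu$ and dependent coherent responses, on which every forecaster has $\mathbb E\sup_\theta R_T(\theta)\ge(\ell-o(1))\log T$.*

Part 1 covers MultiVAW and online ridge regression with any regularizers that do not depend on the responses. They may be non-monotone and may depend on future features.

Part 2 covers all online convex optimization methods. Hihat et al. note that their protocol differs from that framework by revealing $X_t$ first. This difference changes the optimal coefficient whenever $\kappa<\ell$. Plug-in codes have a related weakness under misspecification (Grünwald and Kotłowski, 2010).

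Part 3 shows that the improvement from $\ell$ to $\kappa$ requires an assumption on the responses.

## 4 Application: Online Hierarchical Forecasting

### 4.1 Changing Hierarchies

In round $t$, the forecaster observes a summing matrix $S_t$ with $d$ columns and a vector $x_t\in\mathbb R^m$ with $\|x_t\|\le\bar x$. It predicts $\hat y_t\in\operatorname{Im}S_t$. The competitors predict $S_t\Theta x_t$, with $\Theta\in\mathbb R^{d\times m}$. This corresponds to $X_t=x_t^\top\otimes S_t$, with $dm$ parameters.

We assume that, for a known matrix $\Gamma\succ0$ and a known $\rho\ge1$,
$$\Gamma\preceq S_t^\top S_t\preceq\rho^2\,\Gamma\quad\text{for all }t.\tag{3}$$
We write $K_\rho=(\rho+1)^2/(4\rho)$. This is the Kantorovich constant, familiar from the study of the efficiency of least squares (Bloomfield and Watson, 1975).

### 4.2 An Extension of MetaVAW

MetaVAW (Brégère and Huard, 2022) runs VAW at every node of a fixed hierarchy and projects the forecasts onto $\operatorname{Im}S$. We extend it using the midpoint of a Newton correction and a gradient correction.

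**Algorithm 1 (MidVAW).** Fix $\lambda>0$. Set $B_0=\lambda I_m$ and $Z_0=0\in\mathbb R^{d\times m}$. In round $t$:

1. Compute $B_t=B_{t-1}+x_tx_t^\top$, $\ q_t=x_t^\top B_t^{-1}x_t$ and $v_t=Z_{t-1}B_t^{-1}x_t$.
2. Set $L_t=\frac12\big(S_t^\dagger+\rho^{-1}\Gamma^{-1}S_t^\top\big)$.
3. Solve $\big((1-q_t)I_d+q_tL_tS_t\big)\beta_t=v_t$, and predict $\hat y_t=S_t\beta_t$.
4. Update $Z_t=Z_{t-1}+\big(\beta_t+L_t(y_t-\hat y_t)\big)x_t^\top$.

If $S_t=S$, $\Gamma=S^\top S$ and $\rho=1$, this is exactly MetaVAW. The algorithm needs neither $\mu$ nor $T$.

### 4.3 Regret Guarantees for MidVAW

In the next result, an adversary may choose $(S_t,x_t)$ after seeing the past. Let $f_t$ be the conditional mean of $y_t$ given the past and $(S_t,x_t)$.

**Theorem 4.1.** *Assume (3). For $\Theta\in\mathbb R^{d\times m}$, set*
$$U_T=\rho\lambda\|\Gamma^{1/2}\Theta\|_F^2+K_\rho\, m\log\Big(1+\frac{T\bar x^2}{m\lambda}\Big),\qquad V_T=\sum_{t=1}^T\mathbb E\|f_t-S_t\Theta x_t\|^2 .$$
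*Then MidVAW satisfies*
$$\sum_{t=1}^T\mathbb E\|\hat y_t-f_t\|^2\le\Big(\sqrt{U_T}+(\rho+2)\sqrt{V_T}\Big)^2 .$$
*In particular, if $f_t=S_t\Theta x_t$ for all $t$, then $\bar R_T\le U_T$.*

The same coefficient can be reached with neither a correct model nor knowledge of $\mu$.

**Corollary 4.2.** *Assume (3), that the data are i.i.d., and that $(S_t,x_t)$ takes finitely many values. A forecaster that knows only $\Gamma$, $\rho$ and $T$ achieves $\bar R_T\le K_\rho\,m\log T+O(\log\log T)$.*

### 4.4 The Optimal Coefficient for Trees

Let $\mathcal T_{d,h}$, for $h\ge1$, be the set of rooted trees with leaves $1,\dots,d$ and at most $h$ nodes strictly between any leaf and the root. The summing matrix of a tree has one row per node, namely the indicator of the leaves below that node. The case $h=1$ describes products, categories and a total.

**Theorem 4.3.** *Let $\rho=\sqrt{1+hd/2}$ and $\Gamma=I_d+\mathbf 1\mathbf 1^\top$. All the laws below are laws of $x^\top\otimes S$, with $\|x\|=1$ and $S$ the summing matrix of a tree in $\mathcal T_{d,h}$.*

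1. *Every tree in $\mathcal T_{d,h}$ satisfies (3).*
2. *As $d\to\infty$ with $h=o(d)$, there are laws $\mu$ and $\mu'$ such that*
$$\kappa(\mu)\ge(1-o(1))\,mK_\rho\sim m\sqrt{hd/32},\qquad \ell(\mu')\ge(1-o(1))\,\frac{h}{h+2}\,dm .$$
3. *If $h=1$ and $d\ge4$ is a power of two, there is a law with $\kappa(\mu)\ge m\big(K_\rho-\frac1{16\rho}\big)$.*
4. *Let $h=1$ and let $d$ be even. Split the products uniformly at random into two equal categories, and draw $x$ independently and uniformly from the canonical basis. Then $\kappa\le2m$ and $\ell\ge dm/3$.*

By Theorems 3.2 and 4.1, the optimal worst-case coefficient for well-specified responses is therefore asymptotic to $m\sqrt{hd/32}$. It is the same for i.i.d. trees and for adaptively chosen trees. For $h=1$ and $d=4096$, it is about $11.82\,m$, while Theorem 3.3 forces at least $1365\,m$ on MultiVAW.

For $m=1$, part 4 gives a distribution with $\ell/\kappa\ge d/6$. By Proposition 3.1, this is the largest possible order.

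**Remark 4.4 (Complexity).** For trees, each linear system in Algorithm 1 reduces to one whose matrix is a weighted sum of outer products of node indicators, with positive leaf weights. The Sherman–Morrison formula solves it in one upward and one downward pass. A round with $n$ nodes costs $O(m^2+dm+n)$ operations.

**Remark 4.5 (Keeping the adversarial guarantee).** Project the forecasts of MidVAW and MultiVAW onto the unit ball, where the loss is $1/8$-exp-concave. Exponential weights then lose at most $8\log2$ to the better of the two (Cesa-Bianchi and Lugosi, 2006, Section 3.3). One forecaster thus has both guarantees.

## 5 Conclusion

We have determined the leading term of the minimax regret for multivariate online linear regression on i.i.d. data. For changing hierarchies of bounded depth, the factor $d$ in the bound of Hihat et al. is necessary on adversarial data, and necessary for MultiVAW even on well-specified data. The optimal factor on well-specified data is of order $\sqrt d$.

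Our lower bounds are asymptotic in $T$, and they allow the noise covariance to depend on the current features. The forecaster (2) uses $\mu$. We leave open whether $\kappa(\mu)$ can be attained for every $\mu$ without knowing it.

## A Proofs for Sections 2 and 3

Replacing $X$ by $XM^{-1/2}$ preserves $\kappa$, $\ell$ and all the classes of forecasters considered. We therefore assume $M=I_d$. Let $\bar X$ bound $\|X\|_{\rm op}$, and let $G_s=\sum_{i\le s}X_i^\top X_i$. By independence,
$$\mathbb E\|G_s-sI\|_F^2=O(s).\tag{4}$$

On i.i.d. data, $\bar R_T=\mathbb ER_T(\theta^*)$ with $\theta^*=\mathbb E[X^\top y]$. The residual $r=y-X\theta^*$ satisfies $\mathbb E[X^\top r]=0$.

For any square-integrable random vector $f$, Bessel's inequality gives
$$\|\mathbb E[X^\top f]\|^2\le\mathbb E\|f\|^2.\tag{5}$$
In particular $\|\theta^*\|\le1$. In the lower bounds we assume that the forecasts are square-integrable, since otherwise the regret is infinite. Singular vectors are always chosen measurably.

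### A.1 Proof of Remark 2.1

The first inequality is immediate. For the second, let $\xi=\sum_tX_t^\top r_t$, so that $\mathbb E\|\xi\|^2=O(T)$. We have
$$\sup_\theta R_T(\theta)-R_T(\theta^*)=\sup_\phi\big(2\langle\xi,\phi\rangle-\phi^\top G_T\phi\big).$$
This is at most $2\|\xi\|^2/T$ when $G_T\succeq TI/2$. It is always at most $\sum_t\|r_t\|^2\le T(1+\bar X)^2$. By (4), the event $G_T\succeq TI/2$ fails with probability $O(1/T)$. The expectation is therefore $O(1)$. ∎

### A.2 Proof of Proposition 3.1

Consider the space of maps $F(X)\in\mathbb R^{n\times d}$ with norm $(\mathbb E\|F\|_*^2)^{1/2}$. Under the pairing $\mathbb E\operatorname{Tr}(LF)$, its dual is the space of maps $L(X)\in\mathbb R^{d\times n}$ with norm $(\mathbb E\|L\|_{\rm op}^2)^{1/2}$.

On the subspace $\{XQ:Q\in\mathbb R^{d\times d}\}$, the functional $XQ\mapsto\operatorname{Tr}Q$ is well defined, because $Q=\mathbb E[X^\top XQ]$. Its norm is $\sqrt\kappa$. Indeed, multiplying $Q$ on the right by an orthogonal matrix preserves $\|XQ\|_*$, and the largest trace obtainable in this way is $\|Q\|_*$.

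A map $L$ extends this functional if and only if $\mathbb E[LX]=I$. The Hahn–Banach theorem now gives (1), with the minimum attained. Replacing $L$ by $LXX^\dagger$ preserves the constraint, does not increase the norm, and gives the condition on images.

A rank-one projection $Q$ gives $\kappa\ge1$. The choice $L=X^\top$ gives $\kappa\le\ell\le\mathbb E\|X\|_F^2=d$. If $n=1$, then $\|X\|_*=\|X\|_F$, so $Q=I$ gives $\kappa\ge d$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Since $\mathbb E[LX]=\mathbb E[X^\top X]=I$, we have
$$\mathbb E[DX]=0,\qquad \mathbb E[DD^\top]=\mathbb E[LL^\top]-I\preceq\kappa I,\qquad \mathbb E\|D\|_{\rm op}^2\le2\kappa+2\ell\le4\ell .$$
Let $\delta=\mathbb E[Dy]=\mathbb E[Dr]$. For fixed $a,b\in\mathbb R^d$, the expected loss of $Xa+\kappa^{-1}D^\top b$ exceeds that of $X\theta^*$ by
$$\|a-\theta^*\|^2+\frac{b^\top\mathbb E[DD^\top]b}{\kappa^2}-\frac{2\langle b,\delta\rangle}{\kappa}\le\|a-\theta^*\|^2+\frac{\|b-\delta\|^2-\|\delta\|^2}{\kappa}.\tag{6}$$

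Set $w_s=\tau/(s+\tau)$. Then
$$a_s=\frac1s\sum_{i\le s}\big(w_sL(X_i)+(1-w_s)X_i^\top\big)y_i .$$
Its mean is $\theta^*+w_s\delta$. By convexity of the squared norm, its total variance is at most
$$\frac{w_s\kappa+(1-w_s)\ell}{s}\le\frac\kappa s+\frac{\ell}{s+\tau}.$$
The vector $b_s$ has mean $(1-w_s)\delta$ and total variance at most $4\ell/(s+\tau)$.

Apply (6) conditionally on the first $s$ rounds. Since $\kappa\ge1$, the expected regret in round $s+1$ is at most
$$\frac\kappa s+\frac{5\ell}{s+\tau}+\frac{\|\delta\|^2}{\kappa}\big((\kappa+1)w_s^2-1\big).$$
Sum over $s=1,\dots,T-1$. We have $\sum_sw_s^2\le\tau=(T-1)/(\kappa+1)$, so the last terms have a nonpositive sum. Also $\sum_s1/(s+\tau)\le\log(\kappa+2)$. The first round contributes $\|\theta^*\|^2\le1$. Hence
$$\bar R_T\le1+\kappa(1+\log T)+5\ell\log(\kappa+2),$$
and $1+\kappa\le2\ell\log(\kappa+2)$ gives part 1.

**Lower bound.** We use the following instance of the van Trees inequality.

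**Lemma A.1.** *Let $g_1(X),\dots,g_k(X)\in\mathbb R^d$ be bounded, with $J=\mathbb E\sum_i\|g_i\|^2>0$. For small $\phi\in\mathbb R^d$, an observation consists of $X\sim\mu$ and conditionally independent signs $\varepsilon_i$ with means $\langle g_i(X),\phi\rangle$. Fix $Q\in\mathbb R^{d\times d}$. For every large $T$ there is a prior on $\phi$ such that all estimators $\hat\psi_s$ based on $s$ independent observations satisfy*
$$\sum_{s=0}^{T-1}\mathbb E\|\hat\psi_s-Q\phi\|^2\ge\frac{(\operatorname{Tr}Q)^2}{J}(\log T-\log\log T)-O(1).$$

*Proof.* Let $\epsilon=1/\log T$, let $\bar g$ bound all $\|g_i\|$, and set $a^2=\epsilon/(d\bar g^2)$. Give $\phi$ the density $\prod_ja^{-1}\cos^2(\pi\phi_j/2a)$ on $[-a,a]^d$. Then $\langle g_i,\phi\rangle^2\le\epsilon$.

Let $\zeta$ be the gradient in $\phi$ of the joint log-density of $\phi$ and $s$ observations. The density vanishes on the boundary of the cube, so integration by parts gives $\mathbb E\langle\hat\psi_s-Q\phi,\zeta\rangle=\operatorname{Tr}Q$. The scores of the prior and of the individual signs are orthogonal, so
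$$\mathbb E\|\zeta\|^2=\frac{d\pi^2}{a^2}+s\,\mathbb E\sum_i\frac{\|g_i\|^2}{1-\langle g_i,\phi\rangle^2}\le\frac C\epsilon+\frac{sJ}{1-\epsilon},\qquad C=\pi^2d^2\bar g^2 .$$
By Cauchy–Schwarz, $\mathbb E\|\hat\psi_s-Q\phi\|^2\ge(\operatorname{Tr}Q)^2/\mathbb E\|\zeta\|^2$. Comparing the sum with an integral gives the lower bound
$$(1-\epsilon)\frac{(\operatorname{Tr}Q)^2}{J}\log\Big(1+\frac{\epsilon JT}{C}\Big),$$
which proves the lemma. ∎

Take a maximizer $Q$ in the definition of $\kappa$, rotated so that $\operatorname{Tr}Q=\|Q\|_*$. Write the singular value decomposition $XQ=\sum_i\sigma_iu_iv_i^\top$, keeping only positive $\sigma_i$, and let $c=\|XQ\|_*$. In Lemma A.1, take
$$g_i=\sqrt{c\,\sigma_i}\;v_i,\qquad y=\sum_i\sqrt{\sigma_i/c}\;\varepsilon_iu_i .$$
Unused $g_i$ are zero, and $y=0$ if $c=0$.

Then $\|y\|\le1$, $y\in\operatorname{Im}X$ and $\mathbb E[y\mid X,\phi]=XQ\phi$. Each of these laws belongs to $\mathcal P_0(\mu)$. Moreover $J=\mathbb Ec^2$, so $(\operatorname{Tr}Q)^2/J=\kappa$.

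Let $\hat\psi_{t-1}$ be the integral of $X_t^\top\hat y_t$ over $X_t\sim\mu$. It depends only on the first $t-1$ observations. By (5), the expected regret in round $t$ is
$$\mathbb E\|\hat y_t-X_tQ\phi\|^2\ge\mathbb E\|\hat\psi_{t-1}-Q\phi\|^2 .$$
Lemma A.1 gives part 2. ∎

### A.4 Proof of Theorem 3.3

Let $u(X)$ be a top left singular vector of $X$, with $u(0)=0$. Set $g=X^\top u(X)$, so that $\mathbb E\|g\|^2=\ell$. In parts 1 and 3, fix $\epsilon\in(0,1)$ and let $\eta_t=(1-\epsilon)\varepsilon_tu(X_t)$, where the $\varepsilon_t$ are independent uniform signs.

**Part 1.** Draw $\theta$ uniformly on the sphere of radius $\epsilon/\bar X$, so that $\mathbb E[\theta\theta^\top]=\gamma I$ for some $\gamma>0$. Let $y_t=X_t\theta+\eta_t$. For each $\theta$, this law belongs to $\mathcal P_0(\mu)$.

Set $s=t-1$ and $C_s=(1-\epsilon)^2\sum_{i\le s}g_ig_i^\top$. Condition on $X_1,\dots,X_s$, and suppose $G_s\succ0$. Let $W$ be the conditional mean of $X_t^\top W_t$. By (5), the conditional expected regret in round $t$ is at least
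$$\mathbb E\Big\|W\Big(G_s\theta+\sum_{i\le s}X_i^\top\eta_i\Big)-\theta\Big\|^2=\gamma\|WG_s-I\|_F^2+\|WC_s^{1/2}\|_F^2 .$$
Write $e=\|WG_s-I\|_F$ and $\omega_s=\|G_s^{-1}C_s^{1/2}\|_F^2$. The smallest singular value of $WG_s$ is at least $(1-e)_+$. The last display is therefore at least
$$\gamma e^2+\omega_s(1-e)_+^2\ge\frac{\gamma\omega_s}{\gamma+\omega_s}.$$
This bound does not depend on the forecaster. It remains valid for singular $G_s$ if we set $\omega_s=0$.

By the law of large numbers, $s\omega_s\to(1-\epsilon)^2\ell$ almost surely. By Fatou's lemma, the expected regret in round $s+1$ is at least $((1-\epsilon)^2\ell-o(1))/s$. Sum over $s$ and let $\epsilon\to0$.

**Part 2.** Apply Lemma A.1 with the single vector $g$, the response $y=\varepsilon_1u(X)$, and $Q=\mathbb E[gg^\top]$. Then $\theta^*=Q\phi$ and $\operatorname{Tr}Q=J=\ell$. Since $\theta_t$ depends only on the past, its expected regret in round $t$ is $\mathbb E\|\theta_t-Q\phi\|^2$. The lemma gives the claim.

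**Part 3.** Let $a=\epsilon/(2\bar X)$, and choose an integer $t_0\ge\max\{\bar X/a,\ \ell/(\epsilon a^2)\}$. Starting from $z_0=0$, define
$$y_t=X_tz_{t-1}+\eta_t,\qquad z_t=z_{t-1}+\Delta_t,\qquad \Delta_t=\frac{\chi_t}{t}X_t^\top\eta_t,$$
where $\chi_t$ is the indicator of $\{t>t_0,\ \|z_{t-1}\|\le a\}$.

We have $\|z_t\|\le2a$, so $\|y_t\|\le1$. The process $z_t$ is a martingale with $\mathbb E\|z_t\|^2\le\ell/t_0$. By Markov's inequality, $\mathbb P(\chi_t=1)\ge1-\epsilon$ for $t>t_0$.

Every forecaster has expected loss at least $\mathbb E\|\eta_t\|^2$ in round $t$. The competitor $z_T$ has error $X_t\sum_{s\ge t}\Delta_s-\eta_t$. By orthogonality of martingale increments, its expected loss is
$$\mathbb E\|\eta_t\|^2-2t\,\mathbb E\|\Delta_t\|^2+\sum_{s\ge t}\mathbb E\|X_t\Delta_s\|^2 .$$
Sum over $t$ and exchange the two sums:
$$\mathbb ER_T(z_T)\ge\sum_t\mathbb E\big[2t\|\Delta_t\|^2-\Delta_t^\top G_t\Delta_t\big]\ge\sum_t\Big(t\,\mathbb E\|\Delta_t\|^2-\frac{\bar X^2}{t^2}\,\mathbb E\|G_t-tI\|_F\Big).$$
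By (4), the subtracted terms have a bounded sum. For $t>t_0$, we have $t\,\mathbb E\|\Delta_t\|^2\ge(1-\epsilon)^3\ell/t$. Letting $\epsilon\to0$ completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Replace $S_t$ by $S_t\Gamma^{-1/2}$, and multiply $\Theta,Z_t,v_t,\beta_t,L_t$ on the left by $\Gamma^{1/2}$. The forecasts are unchanged, so we may assume $\Gamma=I$.

Each singular value $\sigma\in[1,\rho]$ of $S_t$ gives the singular value $\frac12(1/\sigma+\sigma/\rho)$ of $L_t$. This is convex in $\sigma$, and takes the same value at both endpoints. Hence
$$\|L_t\|_{\rm op}\le\frac{\rho+1}{2\rho},\qquad 2L_tS_t=I+\rho^{-1}S_t^\top S_t .\tag{7}$$
Since $0\le q_t<1$, the system in step 3 has a unique solution.

Set $w_t=(I-L_tS_t)\beta_t$ and $z_t=w_t+L_ty_t$. Steps 3 and 4 read
$$\beta_t=v_t+q_tw_t,\qquad Z_t=Z_{t-1}+z_tx_t^\top .$$
Thus $\beta_t$ is the VAW forecast of the artificial response $z_t$, given the hint $w_t$. Inequality (8) below is the known bound for VAW with hints (Jacobsen and Cutkosky, 2024; Pai and Zheng, 2026). We include its proof.

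Let $\Phi_t=\operatorname{Tr}(Z_tB_t^{-1}Z_t^\top)$. The Sherman–Morrison formula gives
$$\Phi_t-\Phi_{t-1}=2\langle v_t,z_t\rangle+q_t\|z_t\|^2-\frac{\|v_t\|^2}{1-q_t}.$$
By convexity, $\|\beta_t\|^2\le\|v_t\|^2/(1-q_t)+q_t\|w_t\|^2$. Therefore
$$\Phi_t-\Phi_{t-1}\le2\langle\beta_t,z_t\rangle-\|\beta_t\|^2+q_t\|z_t-w_t\|^2 .$$
With $u_t=\Theta x_t$, completing the square gives
$$\Phi_T\ge\sum_t\big(2\langle u_t,z_t\rangle-\|u_t\|^2\big)-\lambda\|\Theta\|_F^2 .$$
Combining the last two displays yields
$$\sum_t\big(\|\beta_t-z_t\|^2-\|u_t-z_t\|^2\big)\le\lambda\|\Theta\|_F^2+\sum_tq_t\|L_ty_t\|^2 .\tag{8}$$

Let $e_t=\beta_t-u_t$ and $r_t=y_t-S_tu_t$. Then $\beta_t-z_t=L_t(S_te_t-r_t)$. By (7), the summand on the left of (8) equals
$$2\langle\beta_t-z_t,e_t\rangle-\|e_t\|^2=\rho^{-1}\|S_te_t\|^2-2\langle e_t,L_tr_t\rangle .$$
On the right, $\rho\|L_ty_t\|^2\le K_\rho$. Since $q_t=1-\det B_{t-1}/\det B_t$, we also have
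$$\sum_tq_t\le\log\frac{\det B_T}{\det B_0}\le m\log\Big(1+\frac{T\bar x^2}{m\lambda}\Big).$$
Multiplying (8) by $\rho$ thus gives, on every sequence,
$$\sum_t\|S_te_t\|^2\le U_T+2\rho\sum_t\langle e_t,L_tr_t\rangle .$$

Take expectations. Both $e_t$ and $L_t$ are known before $y_t$, so $r_t$ may be replaced by $f_t-S_tu_t$. Let $A^2=\sum_t\mathbb E\|S_te_t\|^2$, which is finite because all iterates are bounded for fixed $T$. Using (7), $\|e_t\|\le\|S_te_t\|$ and Cauchy–Schwarz, we obtain
$$A^2\le U_T+(\rho+1)A\sqrt{V_T}.$$
Hence $A\le\sqrt{U_T}+(\rho+1)\sqrt{V_T}$, and the triangle inequality gives the first claim. The second follows from $\bar R_T\le\sum_t\mathbb E\|\hat y_t-f_t\|^2$. ∎

### B.2 Proof of Corollary 4.2

Projecting $y_t$ onto $\operatorname{Im}S_t$ does not change the regret, so we may assume that the responses are coherent. Let $\Theta$ minimize $\mathbb E\|f_1-S_1\Theta x_1\|^2$, and call the minimum $\Delta$. Then
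$$\bar R_T=\sum_t\mathbb E\|\hat y_t-f_t\|^2-T\Delta .$$

For large $T$, set $\epsilon=1/\log T$ and $T_0=\lfloor\epsilon T/(\rho+2)^2\rfloor$. Run MidVAW with $\lambda=1$ for the first $T_0$ rounds. By Theorem 4.1, these rounds contribute at most
$$\frac{U_T}{1-\epsilon}+\frac{(\rho+2)^2T_0\Delta}{\epsilon}\le K_\rho\,m\log T+O(1)+T\Delta .$$

Afterwards, predict the average of the past responses that had the current value of $(S_t,x_t)$, or zero if there are none. Given $N$ earlier visits to that value, the mean squared error in estimating $f_t$ is at most $2/(N+1)$. For a value of probability $p$, the count $N$ is binomial and $\mathbb E[1/(N+1)]\le1/(tp)$. If there are $k$ possible values, these rounds contribute at most $\sum_{t>T_0}2k/t=O(\log\log T)$. ∎

### B.3 Proof of Theorem 4.3

**Part 1.** The root and the leaves contribute exactly $\Gamma$ to $S^\top S$. The intermediate nodes at a given depth have disjoint leaf sets $B$. For $z\in\mathbb R^d$, let $z_+$ and $z_-$ be the sums of the positive and negative parts of its coordinates. Then
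$$\sum_B\Big(\sum_{i\in B}z_i\Big)^2\le z_+^2+z_-^2=\frac{\|z\|_1^2+(\mathbf 1^\top z)^2}{2}\le\frac d2\,z^\top\Gamma z .$$
Summing over at most $h$ depths proves (3).

**Reduction to $m=1$.** Let $S\sim\nu$, and let $x$ be independent and uniform on the canonical basis of $\mathbb R^m$. The law $\mu$ of $x^\top\otimes S$ has $M=m^{-1}I_m\otimes\mathbb E[S^\top S]$. Hence $\ell(\mu)=m\ell(\nu)$.

Testing $I_m\otimes Q$ in the definition of $\kappa$ gives $\kappa(\mu)\ge m\kappa(\nu)$. Testing $m\,x\otimes L(S)$ in (1) gives the reverse inequality. It therefore suffices to treat $m=1$.

**A family of trees.** Take an even $d'\le d-2(h-1)$. Let $\mathcal V$ be the space of vectors that are supported on the first $d'$ coordinates and have zero sum. For $w\in\mathcal V$ with entries $\pm1$ on those coordinates, build a tree as follows.

Attach two chains of $h$ nodes to the root. Their bottom nodes carry the leaves $\{w=1\}$ and $\{w=-1\}$. Every other chain node carries one unused leaf, and the remaining leaves hang from the root. The summing matrix $S_w$ satisfies
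$$\|S_wz\|^2=\|z\|^2+\tfrac h2\langle w,z\rangle^2\qquad(z\in\mathcal V).$$

Suppose that $w$ is random with $\mathbb E[ww^\top]=(d'/k)\Pi$, where $\Pi$ is the orthogonal projection onto a $k$-dimensional subspace of $\mathcal V$. Then $w$ lies in that subspace. Set $\sigma^2=1+hd'/2$.

The nonzero singular values of $S_w\Pi$ are $\sigma$, once, and $1$, with multiplicity $k-1$. Also $\Pi M\Pi=k^{-1}(k-1+\sigma^2)\Pi$. Take $Q=\Pi$ in the definition of $\kappa$, and use $\|S_wM^{-1/2}\|_{\rm op}^2\ge\|S_ww\|^2/(w^\top Mw)$. This gives
$$\kappa\ge\frac{k(k-1+\sigma^2)}{(k-1+\sigma)^2},\qquad \ell\ge\frac{k\sigma^2}{k-1+\sigma^2}.\tag{9}$$

**Part 2.** For $\mu$, let $k-1$ be an integer nearest to $\rho$, and let $N$ be the least power of two exceeding $k$. Let $d'$ be the largest multiple of $N$ not exceeding $d-2(h-1)$. Draw $w$ uniformly among $k$ nonconstant rows of the Sylvester–Hadamard matrix of order $N$, with each entry repeated $d'/N$ times.

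These vectors are orthogonal and have zero sum, so (9) applies. Since $h=o(d)$ and $N=O(\sqrt{hd})$, we have $d'\sim d$ and $k\sim\sigma\sim\rho$. The first bound in (9) is then asymptotic to $\rho/4\sim K_\rho\sim\sqrt{hd/32}$.

For $\mu'$, take the largest even $d'\le d-2(h-1)$, and draw $w$ uniformly among all balanced sign vectors. By symmetry, (9) applies with $k=d'-1$. Its second bound is asymptotic to $dh/(h+2)$.

**Part 3.** In the Hadamard construction we now have $k<d$, so $N$ divides $d$. Thus $d'=d$ and $\sigma=\rho$. Writing $j=k-1$ and using $|j-\rho|\le1/2$,
$$K_\rho-\frac{(j+1)(j+\rho^2)}{(j+\rho)^2}=\frac{(\rho-1)^2(j-\rho)^2}{4\rho\,(j+\rho)^2}\le\frac1{16\rho}.$$

**Part 4.** This is the law $\mu'$ with $h=1$ and $d'=d$. By (9),
$$\ell\ge\frac{(d-1)(d+2)}{3d-2}\ge\frac d3 .$$
Moreover $S_w^\top S_w=I+\frac32\mathbf 1\mathbf 1^\top+\frac12ww^\top$, so
$$M=I+\tfrac32\mathbf 1\mathbf 1^\top+\frac{d}{2(d-1)}\Pi\preceq2\Gamma .$$
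Let $S_0$ be $S_w$ with its two category rows set to zero, and take $L=\Gamma^{-1}S_0^\top$. Then $LS_w=I$ and $LL^\top=\Gamma^{-1}$. By (1),
$$\kappa\le\|M^{1/2}\Gamma^{-1}M^{1/2}\|_{\rm op}\le2 .\qquad∎$$
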